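# The Order of Tangency in 2-Regular Problems and the Limits of Second-Order Conditions

Claude

*Autonomous unpublished manuscript*

We study the problem

$$f(x)\to\min,\qquad x\in D=F^{-1}(Q), \tag{1}$$

near the feasible point $\bar x=0$. Here $F:X\to Y$ acts between finite-dimensional Euclidean spaces, $Q$ is closed and convex, $f(0)=0$, and $f'$ and $F''$ are Lipschitz near $0$. Put

$$A=F'(0),\qquad L=\operatorname{im}A,\qquad B=F''(0),\qquad b(h)=\tfrac12B[h,h].$$

Avakov, Arutyunov, and Izmailov [1, 2], extending the theory of equality constraints in [3], replaced the Robinson condition $0\in\operatorname{int}(F(0)+L-Q)$ by *2-regularity in a direction* $h$:

$$0\in\operatorname{int}\big(F(0)+L+B[h,A^{-1}(Q-F(0))]-Q\big). \tag{2}$$

By Taylor's formula, their cone $H_2(0)$ is

$$H=\{h\mid \operatorname{dist}(F(t_kh_k),Q)=o(t_k^2)\text{ for some }t_k\downarrow0,\ h_k\to h\}.$$

We call $F$ *2-regular* if (2) holds for every nonzero $h\in H$. In that case, the contingent cone $T$ to $D$ at $0$ equals $H$ [1, Theorem 1], and both deviations

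$$e_+(t)=\max_{x\in D,\ |x|\le t}\operatorname{dist}(x,T),\qquad e_-(t)=\max_{h\in T,\ |h|\le t}\operatorname{dist}(h,D)$$

are $o(t)$. The second-order conditions of [1] need more than this, since they test $f$ at feasible points $th+O(t^2)$. For polyhedral $Q$, such points exist for all $h\in T$. This paper determines how far $o(t)$ can be improved for other cones, and what this means for second-order conditions.

Suppose first that $Q$ is a cone and $F(0)=0$. We bound $e_+$ by the error bound of the linearized constraint, and $e_-$ by that of its polar system. For cones with interior, both bounds are attained up to $O(t^2)$, whatever the subspace $L$. For amenable cones, the first bound is attained in this sense by *every* 2-regular mapping with $T\ne\{0\}$ (Theorem 1).

For one $n\times n$ semidefinite constraint, $n\ge2$, together with any number of scalar constraints, the sharp order of tangency is $1+2^{1-n}$ (Theorem 2). For $Q=\mathbb S^n_+$ and $F(0)=0$, the worst-case order for a given $L$ is at most $3/2$, unless the Robinson condition holds or $L\cap Q=\{0\}$ (Theorem 3).

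Every nonpolyhedral cone, supplemented by linear inequalities, gives a 2-regular problem with a nonzero critical direction in which no restriction on $f''(0)$ or $F'''(0)$ is necessary for a minimum (Theorem 4). Finally, the growth orders of 2-regular polynomial problems with one $n\times n$ block, $n\ge2$, and scalar constraints are exactly $1$ and the rational numbers not less than $1+2^{1-n}$ (Theorem 5).

The closest later work develops [1, 2] through directional pseudo-regularity [4, 5], including second-order cone and semidefinite constraints [5]. To our knowledge, it does not give the order of tangency for nonpolyhedral cones. For *linear* matrix inequalities, the exponent $2^{1-n}$ and its sharpness are due to Sturm [6]. Lourenço [7] extended that theory and introduced amenable cones. We use these linear results as tools. Our examples exploit nonclosed linear images of cones, as studied in [8, 9].

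We write $a\lesssim a'$ if $a\le ca'$ for all small $t>0$ (or small $x$), with $c$ depending only on the fixed data. The sign $\asymp$ means that both $\lesssim$ and $\gtrsim$ hold. The polar of a cone $K$ is $K^\circ$, and $\mathbb S^n_+$ is the positive semidefinite cone. A *quadratic* mapping is a polynomial mapping of degree at most two.

## DISTANCE ESTIMATES AND THE ORDER OF TANGENCY

Besides Hoffman's error bound for polyhedra, we use two known estimates.

**(A)** [1, Lemma 1; 2] If (2) holds, then $\operatorname{dist}(tg,D)\lesssim t^{-1}\operatorname{dist}(F(tg),Q)$, uniformly for $g$ near $h$.

**(B)** Robinson's stability theorem [10, Theorem 2.87]. Let $\Gamma$ be closed and convex, and let a $C^1$ system $\Psi_0(w)\in\Gamma$ satisfy the Robinson condition at a solution $w_0$. Then $\operatorname{dist}(w,\Psi^{-1}(\Gamma))\le c\operatorname{dist}(\Psi(w),\Gamma)$ for all $w$ near $w_0$ and all $\Psi$ sufficiently $C^1$-close to $\Psi_0$.

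Estimate (A) has a two-sided form. For $Q=\{0\}$, its upper half is an estimate of Avakov's type [3].

**Lemma 1.** *If $F$ is 2-regular, then, for small $x\ne0$,*

$$\operatorname{dist}(x,D)\asymp r(x):=\min_{\xi\in X}\Big\{|\xi|+\frac{\operatorname{dist}(F(x)+A\xi,Q)}{|x|}\Big\}.$$

*Proof.* For $|\xi|\le|x|$, we have

$$|F(x+\xi)-F(x)-A\xi|\lesssim|x||\xi|.$$

Taking $x+\xi$ to be a point of $D$ nearest to $x$ gives $r(x)\lesssim\operatorname{dist}(x,D)$.

Suppose that $x_k\to0$ and $\operatorname{dist}(x_k,D)>k\,r(x_k)$. Put $t_k=|x_k|$, and let $\xi_k$ attain $r(x_k)$. Since $0\in D$, we have $|\xi_k|\le r(x_k)<t_k/k$. Therefore,

$$\operatorname{dist}(F(x_k+\xi_k),Q)\lesssim t_kr(x_k)=o(t_k^2).$$

A subsequence of $(x_k+\xi_k)/t_k$ thus converges to a unit vector of $H$. Along it, (A) gives $\operatorname{dist}(x_k,D)\lesssim r(x_k)$, a contradiction. ∎

In the rest of this section, $Q=K$ is a closed convex cone and $F(0)=0$. Define

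$$C=A^{-1}(K),\qquad S=\operatorname{cl}(K+L),\qquad N=S^\circ=K^\circ\cap L^\perp .$$

Then

$$H=\{h\in C\mid b(h)\in S\}. \tag{3}$$

The inclusion $\subset$ follows from Taylor's formula. For the converse, choose $\xi_k$ with $\operatorname{dist}(b(h)+A\xi_k,K)\to0$ and $t_k\downarrow0$ with $t_k\xi_k\to0$, and put $h_k=h+t_k\xi_k$.

The Robinson condition now means $N=\{0\}$, and (2) means

$$L+B[h,C]-K=Y. \tag{4}$$

By separation, (4) fails exactly when some nonzero $\lambda\in N$ satisfies

$$\langle\lambda,B[h,\xi]\rangle\ge0\quad\text{for all }\xi\in C. \tag{5}$$

For $h\in H$ and $\lambda\in N$, taking $\xi=h$ shows that (5) implies $\langle\lambda,b(h)\rangle=0$.

Introduce the error bound modulus

$$\mu(K,L;t)=t+\max\{\operatorname{dist}(y,K\cap L)\mid |y|\le1,\ \operatorname{dist}(y,K)\le t,\ \operatorname{dist}(y,L)\le t\}$$

and put

$$\varphi(t)=\mu(K,L;t),\qquad \psi(t)=\mu(K^\circ,L^\perp;t).$$

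These functions are nondecreasing and tend to zero with $t$. Scaling $y$ gives $\mu(K,L;ct)\le c\mu(K,L;t)$ for $c\ge1$. Thus constant factors in the bounds on $|y|$ and on the two distances do not affect their order.

**Lemma 2.** *Let $\omega(w,t)=\min_{\ell\in L}\{\operatorname{dist}(w+\ell,K)+t|\ell|\}$. Then*

$$t+\max\{\omega(w,t)\mid w\in S,\ |w|\le1\}\asymp\psi(t).$$

*Proof.* The distance to a closed convex cone is the support function of the intersection of its polar with the unit ball. Hence the minimax theorem gives

$$\omega(w,t)=\max\{\langle\lambda,w\rangle\mid\lambda\in K^\circ,\ |\lambda|\le1,\ \operatorname{dist}(\lambda,L^\perp)\le t\}.$$

Maximizing over $w\in S$, $|w|\le1$, yields the maximum $\psi_0(t)$ of $\operatorname{dist}(\lambda,N)$ over the same $\lambda$. Clearly, $t+\psi_0(t)\le\psi(t)$. Projecting onto $K^\circ$ and scaling gives $\psi(t)\le2t+\psi_0(2t)\le2t+2\psi_0(t)$. ∎

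Following [7], we call $K$ *amenable* if, for each face $\mathcal F$, there is $c$ such that $\operatorname{dist}(y,\mathcal F)\le c\operatorname{dist}(y,K)$ on $\operatorname{span}\mathcal F$. Polyhedral, second-order, and semidefinite cones are amenable, and so are their products.

**Theorem 1.** *Let $Q=K$ be a closed convex cone.*

(a) *If $F$ is 2-regular and $F(0)=0$, then $e_+(t)\lesssim t\varphi(t)$ and $e_-(t)\lesssim t\psi(t)$.*

(b) *If, in addition, $K$ is amenable and $T\ne\{0\}$, then $e_+(t)+t^2\asymp t\varphi(t)$.*

(c) *If $\operatorname{int}K\ne\varnothing$, then, for every subspace $L\subset Y$, there are a space $X$ and a 2-regular quadratic mapping $F$ with $F(0)=0$ and $\operatorname{im}F'(0)=L$ such that*

$$e_+(t)+t^2\asymp t\varphi(t),\qquad e_-(t)+t^2\asymp t\psi(t).$$

*Proof.* (a) Let $h\in H$ be a unit vector, and let $\ell$ attain $\omega(b(h),t)$. Choose $\xi$ with $A\xi=t^2\ell$ and $|\xi|\lesssim t^2|\ell|$. We have

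$$F(th)+A\xi=tAh+t^2(b(h)+\ell)+O(t^3),\qquad Ah\in K.$$

Lemmas 1 and 2 give $\operatorname{dist}(th,D)\lesssim t\omega(b(h),t)+t^2\lesssim t\psi(t)$, uniformly in $h$. This bounds $e_-$.

Next, consider the system $(g,b(g))\in C\times S$, whose solution set is $H$. For nonzero $h\in H$, condition (4) gives

$$\{(\xi,B[h,\xi])\mid\xi\in X\}-C\times S=X\times Y.$$

Since $h+C\subset C$ and $b(h)+S\subset S$, the system satisfies the Robinson condition at $h$. By (B) and compactness,

$$\operatorname{dist}(g,H)\lesssim\operatorname{dist}(g,C)+\operatorname{dist}(b(g),S)\qquad(|g|=1).$$

If $tg\in D$ and $|g|=1$, then $Ag+tb(g)+O(t^2)\in K$. Consequently, $\operatorname{dist}(b(g),S)\lesssim t$ and $\operatorname{dist}(Ag,K)\lesssim t$. The latter gives

$$\operatorname{dist}(g,C)\lesssim\operatorname{dist}(Ag,K\cap L)\lesssim\varphi(t).$$

This bounds $e_+$.

(b) Put $E=\operatorname{span}(K\cap L)$. The smallest face $\mathcal F$ of $K$ containing $K\cap L$ has a relative interior point $y_0\in L$. For a suitable $c$ and all $y\in E$, the point $y+c\operatorname{dist}(y,\mathcal F)y_0$ lies in $\mathcal F\cap L$. Amenability and projection onto $E$ therefore give

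$$\operatorname{dist}(y,K\cap L)\lesssim\operatorname{dist}(y,E)+\operatorname{dist}(y,K)\qquad(y\in Y).$$

Apply this to a maximizer in the definition of $\varphi(t)$, and project that point onto $L$. We obtain bounded vectors $z_t\in X$ such that

$$Az_t=k_t+tv_t,\quad k_t\in K,\quad|v_t|\le2,\qquad\varphi(t)\lesssim\operatorname{dist}(Az_t,E)+t. \tag{6}$$

We shall make a fixed fraction of this displacement feasible, using a correction that lies in $C$ up to $O(t)$.

Fix a nonzero $h\in H$. By (4), the system

$$\Psi_0(p,\xi):=A\xi+b(h+p)-b(h)\in K,\qquad p\in C,$$

satisfies the Robinson condition at $(0,0)$. By (B), there is $\varepsilon>0$ such that it remains solvable in the unit ball when $\Psi_0$ is changed by at most $\varepsilon$ in the $C^1$ norm on that ball.

Since $b(h)\in S$, we can choose $\xi_0\in X$ and $k_0\in K$ such that $\eta=b(h)+A\xi_0-k_0$ has norm at most $\varepsilon/2$. Set

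$$g=h+p+\theta z_t+t(\xi_0+\xi),$$

$$\Psi(p,\xi)=A\xi+t^{-2}(F(tg)-tAg)-b(h)+\eta+\theta v_t.$$

As $t\to0$, the mappings $g\mapsto t^{-2}(F(tg)-tAg)$ converge to $b$ in $C^1$ on bounded sets. Hence, for a small fixed $\theta>0$ and all small $t$, there is $(p,\xi)$ in the unit ball with $p\in C$ and $\Psi(p,\xi)\in K$. For this pair,

$$t^{-2}F(tg)=\Psi(p,\xi)+k_0+t^{-1}\big(A(h+p)+\theta k_t\big)\in K.$$

Thus $tg\in D$, and $g$ is bounded. Both $A(T)$ and $A(h+p)$ lie in $E$, so

$$\operatorname{dist}(tg,T)\gtrsim t\operatorname{dist}(Ag,E)\ge\theta t\operatorname{dist}(Az_t,E)-O(t^2).$$

By (6), $t\varphi(t)\lesssim e_+(ct)+t^2$ for some $c\ge1$. Rescaling $t$ proves (b).

(c) Fix $e\in\operatorname{int}K$. For $u\in L$, $z=(s,v)\in\mathbb R\times Y$, and $\rho\in\mathbb R$, put

$$F(u,z,\rho)=u+sv+(|u|^2+\rho^2-M|z|^2)e,$$

where $M$ is so large that $M|z|^2e-sv\in\operatorname{int}K$ for $z\ne0$.

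If $N=\{0\}$, then $F$ is 2-regular. Otherwise, every nonzero $\lambda\in N$ is negative on $\operatorname{int}K$. By (3), a nonzero $h=(u,z,\rho)\in H$ then has $(u,\rho)\ne0$. The vector $\xi=(u,0,\rho)$ lies in $C$, and $B[h,\xi]=2(|u|^2+\rho^2)e$. This rules out (5), so $F$ is again 2-regular. By (a), only the lower bounds remain.

Choose $y\in L$ with $|y|\le1$, $\operatorname{dist}(y,K)\le2t$, and $\operatorname{dist}(y,K\cap L)\ge\varphi(t)-2t$. For a large fixed $c$, the point $(ty,0,ct)$ is feasible. Its distance from $C\supset T$ is at least $t\varphi(t)-2t^2$.

For $w\in S$ with $|w|\le1$, take $z=(1,w)$ and $h=(0,z,\sqrt M|z|)$. Then $h\in H$, $|h|\asymp1$, and $F(th)=t^2w$. Lemma 1 gives $\operatorname{dist}(th,D)\asymp t\omega(w,t)$, uniformly in $w$. Lemma 2 and a rescaling of $t$ complete the proof. ∎

If $K$ is polyhedral or the Robinson condition holds, then $\varphi(t)\asymp\psi(t)\asymp t$, and (a) gives the familiar $O(t^2)$. Part (b) shows that, when $K$ is amenable and $T\neq\{0\}$, no 2-regular choice of higher-order terms can compensate for a bad linearization.

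## SEMIDEFINITE CONSTRAINTS

Let $Q=\mathbb S^n_+\times P$, where $P$ is a convex polyhedron describing any finite system of scalar equalities and inequalities. Put $\gamma=2^{1-n}$.

**Theorem 2.** *If $F$ is 2-regular, with $F(0)$ an arbitrary point of $Q=\mathbb S^n_+\times P$, then*

$$e_+(t)\lesssim t^{1+\gamma},\qquad e_-(t)\lesssim t^{1+\gamma}.$$

*For every $n\ge2$, each of these orders is attained by a 2-regular quadratic mapping with $Q=\mathbb S^n_+$.*

*Proof. Step 1: the moduli.* We recall the argument of [6, 7] in the form needed here. Let $K_n=\mathbb S^n_+\times\mathbb R^m$, and let $\Pi$ be a polyhedral cone. We claim that a bounded $y$ within $O(t)$ of both $K_n$ and $\Pi$ is within $O(t^{2^{1-n}})$ of $K_n\cap\Pi$.

For $n=1$, this is Hoffman's bound. If $\Pi$ contains a point $y_0\in\operatorname{int}K_n$, project $y$ onto $\Pi$ and add $cty_0$. Otherwise, separation gives a nonzero $\Lambda\succeq0$ with $\langle\Lambda,U\rangle\le0$ for all $(U,p)\in\Pi$. The projection $(U,p)$ of $y$ onto $K_n$ then satisfies $\langle\Lambda,U\rangle\lesssim t$. In a suitable fixed orthonormal basis, the last diagonal entry of $U$ is $O(t)$, so its last row is $O(\sqrt t)$. Thus $y$ is within $O(\sqrt t)$ of $K_{n-1}$ and, by Hoffman's bound, of $\Pi\cap\operatorname{span}K_{n-1}$. Induction proves the claim.

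If $P$ is a cone, take $\Pi=L\cap(\mathbb S^n\times P)$. Hoffman's bound and the claim give $\varphi(t)\lesssim t^\gamma$. The polar cone has the same form up to sign, so $\psi(t)\lesssim t^\gamma$ as well. Theorem 1(a) settles the case where $P$ is a cone and $F(0)=0$.

*Step 2: reduction to the vertex.* Write $F=(W,p)$. Choose a basis in which $W(0)=\operatorname{diag}(W_{11}(0),0)$, with $W_{11}(0)\succ0$ and a zero block of size $k\le n$. Empty blocks are allowed. Put

$$G=(W_{22}-W_{21}W_{11}^{-1}W_{12},\ p-p(0)),\qquad K=\mathbb S^k_+\times T_P(p(0)).$$

Near $0$, we have $D=G^{-1}(K)$ and $\operatorname{dist}(F(x),Q)\le\operatorname{dist}(G(x),K)$. So the cone $H$ for $G$ is contained in that for $F$. It remains to transfer (2) from $F$ to $G$. All derivatives below are taken at $0$.

Suppose that $G$ is not 2-regular in a direction $h$. Then there is a nonzero $(\Lambda,\nu)\in K^\circ\cap(\operatorname{im}G')^\perp$ satisfying (5) for $G$. The vector $\lambda=(\operatorname{diag}(0,\Lambda),\nu)$ is normal to $Q$ at $F(0)$ and orthogonal to $L$.

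Let $F(0)+A\xi\in Q$. Then $G'\xi=(W'_{22}\xi,p'\xi)\in K$. The numbers $\langle\Lambda,W'_{22}\xi\rangle$ and $\langle\nu,p'\xi\rangle$ are nonpositive with zero sum, so both vanish. Since $W(0)+W'\xi\succeq0$ and $\Lambda\preceq0$, it follows that $(W'_{12}\xi)\Lambda=0$. The Schur complement terms therefore disappear when paired with $\Lambda$, and

$$\langle\lambda,B[h,\xi]\rangle=\langle(\Lambda,\nu),G''[h,\xi]\rangle\ge0.$$

Thus $\lambda$ is nonnegative on the set in (2), and (2) fails for $F$. Hence $G$ is 2-regular whenever $F$ is, and Step 1 applies. (For $k=0$, the cone $K$ is polyhedral.)

*Step 3: sharpness.* Number rows and columns from $0$ to $n-1$, and take Sturm's subspace [6]

$$L_0=\{U\mid U_{jj}=U_{0,j+1}\ (1\le j\le n-2),\ \ U_{n-1,n-1}=0\}.$$

Downward induction on $j$ gives $L_0\cap\mathbb S^n_+=\mathbb R_+E_{00}$, where $E_{00}$ is the matrix unit. For $a=(1,\tau,\tau^2,\tau^4,\dots,\tau^{2^{n-2}})$, the matrix $aa^{\mathsf T}$ is within $\tau^{2^{n-1}}$ of $L_0$ and at distance at least $\tau$ from $\mathbb R_+E_{00}$. Hence $\mu(\mathbb S^n_+,L_0;t)\asymp t^\gamma$. Apply Theorem 1(c) with $L=L_0$ for $e_+$, and with $L=L_0^\perp$ for $e_-$. ∎

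The loss of second-order tangency is not confined to specially chosen subspaces.

**Theorem 3.** *Let $Q=K=\mathbb S^n_+$, and fix a subspace $L$. Consider all 2-regular mappings $F$, on arbitrary spaces $X$, with $F(0)=0$ and $\operatorname{im}F'(0)=L$.*

*If $L^\perp\cap K=\{0\}$ (the Robinson condition) or $L\cap K=\{0\}$, then $e_+(t)+e_-(t)\lesssim t^2$ for each of them. In all other cases, $e_+(t)+e_-(t)\gtrsim t^{3/2}$ for some quadratic $F$ among them.*

*Proof.* By self-duality, $\psi(t)=\mu(K,L^\perp;t)$. If one of the subspaces $L$, $L^\perp$ meets $K$ only at $0$, its modulus is $O(t)$ by compactness. The other subspace then meets $\operatorname{int}K$, so its modulus is $O(t)$ too. Theorem 1(a) gives the first assertion.

In the remaining case, Theorem 1(c) shows that it suffices to bound

$$\theta=\theta(t)=\frac{\varphi(t)+\psi(t)}{\sqrt t}$$

away from zero. We may assume $\theta\le1$.

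Choose $U\in K\cap L$, $V\in K\cap L^\perp$, and unit vectors $u,v$ with $U\succeq uu^{\mathsf T}$ and $V\succeq vv^{\mathsf T}$. Every matrix of $K\cap L$ annihilates $v$, and every matrix of $K\cap L^\perp$ annihilates $u$. In particular, $u\perp v$. Put

$$Z=uv^{\mathsf T}+vu^{\mathsf T}.$$

(Matrices of this shape appear in Pataki's closedness criterion [9].) Then $|Z|^2=2$, and $Z$ is orthogonal to both intersections. Therefore, $Z\in\operatorname{cl}(K+L)$ and $-Z\in\operatorname{cl}(K+L^\perp)$.

Lemma 2, applied to both subspaces, gives $\ell\in L$ and $\ell'\in L^\perp$ with

$$|\ell|+|\ell'|\lesssim\theta/\sqrt t,\qquad\operatorname{dist}(Z+\ell,K)+\operatorname{dist}(-Z+\ell',K)\lesssim\theta\sqrt t.$$

Elements of $K$ have nonnegative inner products, so

$$-2+\langle Z,\ell'\rangle-\langle Z,\ell\rangle=\langle Z+\ell,-Z+\ell'\rangle\ge-c\theta. \tag{7}$$

Since $U-\sqrt tZ+tvv^{\mathsf T}\succeq0$, the bounded vector

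$$y=U+\sqrt t\,\ell=(U-\sqrt tZ)+\sqrt t(Z+\ell)\in L$$

is within $O(t)$ of $K$. Thus

$$\sqrt t\,|\langle Z,\ell\rangle|=|\langle Z,y\rangle|\lesssim\operatorname{dist}(y,K\cap L)\lesssim\varphi(t)\le\theta\sqrt t.$$

The same argument for $V+\sqrt t\,\ell'$ gives $|\langle Z,\ell'\rangle|\lesssim\theta$. Now (7) yields $2\lesssim\theta$. ∎

## LIMITS OF SECOND-ORDER NECESSARY CONDITIONS

The conditions of [1] are stated for the 2-regular directions of the critical cone

$$C_2=\{h\in H\mid\langle f'(0),h\rangle\le0\},$$

and those of second order involve $f''(0)$ and $F'''(0)$. Consider the property

$$\frac{f(x)}{|x|^2}\to+\infty\quad\text{as }x\to0,\ x\in D\setminus\{0\}. \tag{8}$$

For 2-regular $F$, this property persists under every change of $f$ and $F$, within our smoothness class, that preserves the first-order Taylor polynomial of $f$ and the second-order Taylor polynomial of $F$. Indeed, a feasible point $x$ of the changed problem has $\operatorname{dist}(F(x),Q)\lesssim|x|^3$. By Lemma 1, it lies within $O(|x|^2)$ of some $x'\in D$, and its new objective value is $f(x')+O(|x|^2)$.

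Consequently, under (8), *no necessary condition for a minimum can restrict $f''(0)$ or $F'''(0)$*. This is expected when $C_2=\{0\}$. The next theorem says when it can happen in the presence of critical directions.

**Theorem 4.** *For a closed convex cone $K\subset Y$, the following are equivalent:*

(i) *$K$ is not polyhedral;*

(ii) *for some $m$, there is a problem (1) with $Q=K\times\mathbb R^m_+$, $F(0)=0$, and $F$ 2-regular, in which $C_2\ne\{0\}$ and (8) holds.*

*In (ii), one can take $f$ linear, $F$ quadratic, and $C_2$ a single ray.*

*Proof.* If $K$ is polyhedral and $0\ne h\in C_2$, Theorem 1(a) gives feasible points $x=th+O(t^2)$. At these points, $f(x)\lesssim t^2$, so (8) fails.

By Mirkil's theorem [8], a finite-dimensional closed convex cone all of whose linear images are closed is polyhedral. So, under (i), there are a subspace $L_1$ and a point

$$w\in\operatorname{cl}(K+L_1)\setminus(K+L_1).$$

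For $x=(s,\rho,u,v)\in\mathbb R\times\mathbb R\times L_1\times Y$, consider

$$\rho\to\min,\qquad u+s^2w+sv\in K,\quad|u|_\infty\le\rho,\quad|v|_\infty\le\rho,\quad\rho\le s, \tag{9}$$

with the last three conditions written as linear inequalities.

The vector $(2,1,0,0)$ satisfies these inequalities strictly and is annihilated by the linear part of the first constraint. Hence $N$ consists of the vectors $(\lambda,0)$ with $\lambda\in K^\circ\cap L_1^\perp$. All of them satisfy $\langle\lambda,w\rangle\le0$.

A nonzero $h\in H$ can be normalized to $(1,\rho,u,v)$. Suppose that $(\lambda,0)\in N$ satisfies (5). Then $\langle\lambda,w+v\rangle=0$. Testing (5) on $\xi=(1,1,0,v')$ with $|v'|_\infty\le1$ gives

$$0\le\langle\lambda,2w+v+v'\rangle=\langle\lambda,w+v'\rangle\le\langle\lambda,v'\rangle.$$

Thus $\lambda=0$, and $F$ is 2-regular. By (3) and $S=N^\circ$, we have $C_2=\mathbb R_+(1,0,0,0)$.

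On $D$, we have $|x|\asymp s$. If (8) failed, there would be feasible points with $s\downarrow0$ and $\rho\lesssim s^2$. Along them, $u/s^2$ is bounded and $v/s\to0$. Dividing the first constraint by $s^2$ and passing to a limit gives $w\in K+L_1$, a contradiction. ∎

Under the Robinson condition, (ii) is impossible for every cone, because $\psi(t)\asymp t$.

For semidefinite constraints, the possible rates of growth can be described completely. We say that problem (1) has *growth order* $\alpha$ if

$$0<\liminf_{x\to0,\ x\in D\setminus\{0\}}\frac{f(x)}{|x|^\alpha}<\infty.$$

**Theorem 5.** *Fix $n\ge2$. If $Q=\mathbb S^n_+\times P$ with $P$ a convex polyhedron, $F$ is 2-regular, and the problem has growth order $\alpha$, then $\alpha=1$ or $\alpha\ge1+2^{1-n}$. The set of growth orders of all such problems with polynomial $f$ and $F$ is exactly*

$$\{1\}\cup\big(\mathbb Q\cap[1+2^{1-n},\infty)\big).$$

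*Each of these values occurs with $f$ linear and $F$ quadratic.*

*Proof.* If $C_2=\{0\}$, then $f'(0)$ is bounded below by a positive constant on the unit vectors of $T$, so $\alpha=1$. If $0\ne h\in C_2$, Theorem 2 gives feasible points $x=th+O(t^{1+\gamma})$ with $f(x)\lesssim t^{1+\gamma}$. Then $\alpha\ge1+\gamma$.

For polynomial data, the function $t\mapsto\min\{f(x)\mid x\in D,\ |x|=t\}$ is semialgebraic, so its order at $0$ is rational. The value $1$ occurs for $s\to\min$, $sI\succeq0$.

*Construction.* Write a rational $\alpha\ge1+\gamma$ as $1+\gamma q/p$, with even integers $q\ge p\ge2$. Put $d=n-1$, so that $1/\gamma=2^d$. The variables are $s,v,a,u_1,\dots,u_d,z_1,\dots,z_q$. With the abbreviation $u_0=s^2$, let

$$W=\begin{pmatrix}sv&u_0&u_1&\cdots&u_{d-1}\\u_0&u_1&&&\\u_1&&u_2&&\\\vdots&&&\ddots&\\u_{d-1}&&&&u_d\end{pmatrix},$$

where blank entries are zero. Consider the problem

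$$\begin{gathered}a+z_q\to\min,\qquad W\succeq0,\qquad sz_{i+1}-z_1z_i=0\quad(1\le i<q),\\ v+u_d\le a+z_p,\qquad|v|,\,|u_j|,\,|z_i|\le s\quad(1\le j\le d,\ 1\le i\le q),\qquad0\le a\le5s.\end{gathered} \tag{10}$$

*Growth.* At a nonzero feasible point, $s>0$, $|x|\asymp s$, and $z_i=s\tau^i$ with $\tau=z_1/s$. The $2\times2$ principal minors give $sv\,u_j\ge u_{j-1}^2$. Hence $v>0$ and

$$\frac{u_d}{sv}\ge\Big(\frac sv\Big)^{2^d},\qquad\text{that is,}\qquad u_dv^{2^d-1}\ge s^{2^d+1}.$$

It follows that $v+u_d\ge s^{1+\gamma}$, and so $a/s+\tau^p\ge s^\gamma$. One of these two summands is at least $s^\gamma/2$. Therefore, for $s\le1$,

$$f=s(a/s+\tau^q)\ge s(s^\gamma/2)^{q/p}=2^{-q/p}s^\alpha.$$

Conversely, take

$$u_j=s^{2+\gamma-2^j\gamma},\qquad v=ds^{1+\gamma},\qquad a=0,\qquad\tau^p=ns^\gamma.$$

Then $sv=\sum_{j=1}^d u_{j-1}^2/u_j$, so $W\succeq0$. The other constraints hold for small $s$, and $f=n^{q/p}s^\alpha$. Thus the growth order is $\alpha$.

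*2-regularity.* The vector with $s=a=1$ and all other coordinates zero satisfies the linear inequalities strictly. It is annihilated by the linear parts of the other constraints. So, in an element of $N$, the multipliers of the linear inequalities vanish.

The matrix multiplier $\Lambda\preceq0$ then satisfies $\Lambda_{dd}=0$ and $\Lambda_{jj}+2\Lambda_{0,j+1}=0$ for $1\le j<d$. This forces $\Lambda=-\beta E_{00}$. Thus $N$ is parametrized by $\beta\ge0$ and arbitrary multipliers $\nu_i$ of the equalities.

Normalize a nonzero $h\in H$ by $s=1$. By (3), its coordinates satisfy $v\ge0$ and $z_{i+1}=z_1z_i$. Define $\xi$ by

$$\xi_s=0,\quad\xi_v=\tfrac12-v,\quad\xi_{u_j}=-u_j,\quad\xi_{z_i}=-iz_i,\quad\xi_a=M(4-a).$$

For large $M$, this vector strictly improves every linear inequality active at $h$. (If $v+u_d=a+z_p$, then $a\le3$, so $\xi_a\ge M$.) The linear part of $W$ at $h+\varepsilon\xi$ is $1-\varepsilon$ times that at $h$. So, for small $\varepsilon>0$, the point $h+\varepsilon\xi$ lies in $C$ and stays there under small changes of its $z$-coordinates.

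Suppose that $\lambda\in N$ satisfies (5). Then $\langle\lambda,b(h)\rangle=-\beta v=0$. The equality components of $B[h,\xi]$ vanish, so

$$0\le\langle\lambda,B[h,\xi]\rangle=-\beta(\tfrac12-v)=-\beta/2.$$

Thus $\beta=0$. The functional $\langle\lambda,B[h,\cdot]\rangle$ now vanishes at $h+\varepsilon\xi$, and (5) makes it vanish in all $z$-directions. The Jacobian of the equalities at $h$ with respect to $z_2,\dots,z_q$ is triangular with unit diagonal. Hence $\nu=0$ and $\lambda=0$. ∎

Under the Robinson condition, no growth order in $(1,2)$ occurs, for any $n$. Indeed, Step 2 in the proof of Theorem 2, with $h=0$, transfers that condition to the vertex, where $\psi(t)\asymp t$.

We close with a consequence for the Lagrangian condition of [1, Theorem 4]. It bounds the Hessian of

$$L_2(x,h,\lambda^1,\lambda^2)=f(x)+\langle\lambda^1,F(x)\rangle+\langle\lambda^2,F'(x)h\rangle$$

from below by a curvature term, the $\sigma$-term. In the regular theory, the corresponding term can be omitted at the vertex of any cone [10, Theorem 3.45]. Under 2-regularity, it cannot be omitted when the multipliers are required to be normal to $Q$, even if such multipliers exist.

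**Example.** For $x=(s,v,u)$, consider

$$v-s^2\to\min,\qquad\begin{pmatrix}sv-u^2&s^2\\s^2&u\end{pmatrix}\succeq0,\qquad|v|\le s,\quad|u|\le s.$$

As above, $N=\mathbb R_+(-E_{00},0)$. For $h=(1,v,u)\in H$, we have $v\ge u^2$. The vector $\xi=(1,1,0)\in C$ gives $B[h,\xi]_{00}=1+v>0$, so $F$ is 2-regular.

At nonzero feasible points, $u>0$ and $sv\ge u^2+s^4/u\ge s^{8/3}$. Thus $v\ge s^{5/3}$, and (8) holds. The critical cone is the ray through $h=(1,0,0)$.

The first-order system (8) of [1] reads

$$f'(0)+A^*\lambda^1+(B[h])^*\lambda^2=0,\qquad\lambda^1\in Q^\circ,\quad\lambda^2\in N.$$

Its $s$-component forces the scalar multipliers to vanish. The other two components then give $\lambda^2=(-E_{00},0)$ and $\lambda^1=(-cE_{00},0)$, with $c\ge0$ arbitrary. For every one of these multipliers,

$$\frac{\partial^2L_2}{\partial x^2}\Big(0,h,\lambda^1,\tfrac13\lambda^2\Big)[h,h]=-2,$$

although $0$ is a strict local solution and $F(0)$ is the vertex of $Q$.
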